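\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Grp}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ttl}[1]{\mbox{}{\bf\textit{(#1).}}}

\title{\LARGE\bf Least-Squares Moving-Horizon Estimation with Few Local Minima: Rigidity and Accuracy on Compact State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for gradient-based moving-horizon estimation often assume that the cost has no spurious local minima. This work studies what such an assumption implies, for the least-squares cost of a smooth system on a compact $n$-manifold that satisfies the observability rank condition. Suppose that the number of nondegenerate local minima stays bounded along a sequence of horizons, for all true states and all noise that has small power and amplitude below eight times the output range. We prove that the output is then quasi-periodic under every ergodic invariant measure, with at most $n$ independent frequencies and a $W^{1,1}$ waveform. Under such noise, local minima therefore multiply even without chaos, for instance for a fully observed pendulum. In the other direction, every isometry of a closed connected manifold admits an output map with exactly one local minimum, at all horizons and for all noise of small power. If arbitrary data are allowed, then either the system is immersed in a linear one or the worst-case count grows at least linearly with the horizon. Finally, under Gaussian noise of variance $\sigma^2$, the expected squared output error of the least-squares estimate, summed over the window, is at most $\sigma^2(16\log\bar N+3(n+1)(n+2))$. Here $\bar N$ is the expected number of local minima at twice the noise variance.
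\end{abstract}

\section{Introduction}

Moving-horizon estimation (MHE) fits a model trajectory to a window of measurements. The fit is usually computed by a local method, so its analysis needs a hypothesis on the shape of the cost. The fast schemes of~\cite{AG} rely on convexity. Krishnan and Mart\'inez~\cite{KM} use strong local observability instead, together with a condition that makes every local minimizer global for noise-free data and all sufficiently long horizons. This raises two questions. Which nonlinear systems can keep such a property in the presence of noise? And what does the property alone say about the estimation error?

Spurious minima are most often attributed to chaos. They were observed to multiply with the window length in variational data assimilation~\cite{MGG,PVT}. The work~\cite{R} bounds the growth of the smoothness constants of the cost, and~\cite{Cox} studies uniqueness of critical points for a class of evolution equations. In~\cite{FT}, local minima of dynamical models are related to the winding of the set of predictions. On the statistical side, least squares is consistent for families of systems with zero entropy~\cite{MN}. These works start from the dynamics. We know of no published result that starts from the number of local minima and deduces either the type of motion or the accuracy of the estimate.

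The closest results of that kind are geometric. Kuiper~\cite{K} showed that a closed immersed $n$-manifold whose generic height functions have a single local minimum spans at most $n(n+3)/2$ dimensions. Banchoff~\cite{B} studied the analogous property for distance functions. We borrow Kuiper's device of adding a function that vanishes to second order at a minimizer. His argument uses arbitrarily large perturbations, whereas our main theorem allows only bounded perturbations of small power. We also use the integration over normal spaces of Hotelling and Weyl~\cite{H,W}, and the known link between bounded orbit complexity and discrete spectrum~\cite{F,HLTXY}.

\textit{Contributions:} All results concern the least-squares cost of a smooth autonomous system on a compact $n$-manifold, under the observability rank condition.

The main result is Theorem~\ref{thm:main}. Its hypothesis is that the number of nondegenerate local minima is bounded along some sequence of horizons, for all true states and all noise of small power and of amplitude below eight times the output range. Its conclusion is that the output is quasi-periodic under every ergodic measure, with at most $n$ independent frequencies. Moreover, the system as a whole carries only finitely many frequencies above any given amplitude. This rules out many systems of zero entropy. Theorem~\ref{thm:converse} is a partial converse: for any isometry of a closed connected manifold, a suitable sensor removes all spurious minima under low-power noise.

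Theorem~\ref{thm:linear} treats arbitrary data. For analytic systems, the count is then bounded if and only if the system is immersed in a linear one. Theorem~\ref{thm:accuracy} bounds the error under Gaussian noise in terms of $n$ and the logarithm of the expected count at a larger noise level. This bound contains no Lipschitz or stability constant, and it depends on the horizon only through the count.

The noise in Theorem~\ref{thm:main} may contain rare outliers. We do not settle the case of noise-free data, which is the setting of the condition in~\cite{KM}, or that of uniformly small noise.

\textit{Paper organization:} Sections~\ref{sec:prelim} and~\ref{sec:obs} fix the notation and the class of systems. Section~\ref{sec:opt} develops two tools for counting minimizers. Sections~\ref{sec:all} and~\ref{sec:small} treat arbitrary data and low-power noise, and Section~\ref{sec:acc} treats accuracy. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}.

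\section{Notation and preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm. For sequences $a=(a_0,\dots,a_T)$ and $b=(b_0,\dots,b_T)$ in $\R^m$, let
\[
\langle a,b\rangle_T=\frac1{T+1}\sum_{k=0}^T a_k\cdot b_k,\qquad
\|a\|_T^2=\langle a,a\rangle_T,\qquad \|a\|_\infty=\max_k|a_k|.
\]
We call $\|a\|_T^2$ the \emph{power} of $a$. Note that $|a|^2=(T+1)\|a\|_T^2$. For functions on a probability space, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $L^1$ and $L^2$ norms. The $2$-jet of a function of $n$ variables at a point consists of its value and its first and second derivatives. It has
\[
d_n=\tfrac12(n+1)(n+2)
\]
components.

\begin{lemma}\ttl{Differences near a subspace}\label{lem:pigeon}
Let $W$ have codimension at most $e$ in a finite-dimensional normed space. Let $u_1,\dots,u_M$ have norm at most $b$, with $M>(1+2b/\eta)^e$. Then there are $i\ne j$ and $w\in W$ with $\|w-(u_i-u_j)\|\le\eta$.
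\end{lemma}
\begin{proof}
By comparison of volumes, a ball of radius $b$ in the quotient by $W$ holds at most $(1+2b/\eta)^e$ points at mutual distances greater than $\eta$.
\end{proof}

We use three standard facts.
\begin{enumerate}
\item[(F1)] \cite[Ch.~16--17]{EFHN} Let $\mu$ be an ergodic invariant probability measure of a continuous map $f$ of a compact metric space. Suppose that $\{h\circ f^j\}_{j\ge0}$ is precompact in $L^2(\mu;\R^m)$. Then there are a compact metrizable abelian group $\Grp$, an element $\omega$ with dense multiples, a measurable map $\theta$ sending $\mu$ to Haar measure, and $H\in L^2(\Grp;\R^m)$, such that $\theta\circ f=\theta+\omega$ and $h=H\circ\theta$ almost everywhere.
\item[(F2)] \cite[Sec.~5.2]{AK} A bounded sequence in $L^1(\mu;\R^m)$ has a subsequence $(w_j)$ for which there are pairwise disjoint sets $A_j$ such that $(w_j1_{A_j^c})$ is uniformly integrable.
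\item[(F3)] \cite[Sec.~6.6]{EG} Outside a set of arbitrarily small measure, a $W^{1,1}$ map and its weak derivative agree with a $C^1$ map and its derivative.
\end{enumerate}

\section{Observability notions}\label{sec:obs}

We consider systems of the form
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k),\qquad y_k=h(x_k)+v_k .
\end{equation}
The noise-free output from a state $x$ is $\Sigma_T(x)=(h(x),h(f(x)),\dots,h(f^T(x)))$. The following assumption holds throughout.

\begin{assumption}\ttl{Smoothness and rank condition}\label{ass:obs}
The state space $\X$ is a compact smooth manifold of dimension $n\ge1$, possibly with boundary. The maps $f:\X\to\X$ and $h:\X\to\R^m$ are smooth, and $\Sigma_{T_0}$ is an immersion for some $T_0$.
\end{assumption}

This is the rank condition for strong local observability used in~\cite{KM}. We always take $T\ge T_0$. By compactness, the fibers of $\Sigma_T$ have at most $K_0$ points, with $K_0$ independent of $T$. The \emph{output range} is $\Delta=\operatorname{diam}h(\X)>0$.

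\begin{definition}\ttl{Linear immersion, cf.~\cite{FK}}
The system is \emph{immersed in a linear system} if there are a smooth map $\phi:\X\to\R^p$ and matrices $A,C$ with $\phi\circ f=A\phi$ and $h=C\phi$.
\end{definition}

\begin{definition}\ttl{Quasi-periodic output}
Let $\mu$ be an ergodic invariant probability measure. The output is \emph{quasi-periodic under $\mu$ with $r$ frequencies} if there are a group $\Grp=\mathbb{T}^r\times\mathbb{Z}/q\mathbb{Z}$, an element $\omega$ with dense multiples, a measurable map $\theta:\X\to\Grp$ sending $\mu$ to Haar measure, and a waveform $H\in W^{1,1}(\Grp;\R^m)$, such that
\[
\theta(f(x))=\theta(x)+\omega,\qquad h(f^k(x))=H(\theta(x)+k\omega)
\]
for $\mu$-almost every $x$ and all $k\ge0$. The case $r=0$ is that of a periodic output.
\end{definition}

\section{Optimization-based state estimation}\label{sec:opt}

Given the data $y=(y_0,\dots,y_T)$ in the current window, the estimator minimizes
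\[
G_y(z)=\|\Sigma_T(z)-y\|_T^2,\qquad z\in\X .
\]
An interior local minimizer is \emph{nondegenerate} if its Hessian is positive definite. A boundary local minimizer is nondegenerate if it is so for the restriction to $\partial\X$ and the inward derivative is positive. Being a nondegenerate local minimizer depends only on first and second derivatives, and such minimizers persist under small changes of $y$.

Let $\mathcal M(y)$ be the set of nondegenerate local minimizers and $N(y)$ its cardinality. Define
\begin{align*}
N_T^{\max}&=\sup_y N(y),\\
N_T^V&=\sup\{N(\Sigma_T(x)+v):\ x\in\X,\ \|v\|_T<V,\ \|v\|_\infty<8\Delta\}.
\end{align*}
The constant $8$ has not been optimized.

Let $S$ be either the interior or the boundary of $\X$, with the metric induced by $\Sigma_T$. For $z\in S$, let $\mathcal N_z$ be the orthogonal complement of $d\Sigma_T(T_zS)$. Let $O_z$ be the span of all first and second partial derivatives of $\Sigma_T$ at $z$. This space does not depend on the chart, and $\dim O_z\le d_n-1$.

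\begin{lemma}\ttl{Counting formula}\label{lem:count}
For almost every $y$, all local minimizers of $G_y$ are nondegenerate. Moreover, for measurable $F\ge0$,
\begin{equation}\label{eq:count}
\int\sum_{z\in\mathcal M(y)}F(z,y)\,dy=\sum_S\int_S\int_{\mathcal N_z}F(z,\Sigma_T(z)+\nu)\,J(z,\nu)\,d\nu\,dz,
\end{equation}
where $J\ge0$ depends on $\nu$ only through its orthogonal projection onto $O_z$.
\end{lemma}
\begin{proof}
A point $z\in S$ is critical for $G_y|_S$ exactly when $y=\Sigma_T(z)+\nu$ with $\nu\in\mathcal N_z$. The Jacobian of the map $(z,\nu)\mapsto y$ is the absolute determinant of the Hessian of $\frac12|\Sigma_T-y|^2$ on $S$; see~\cite{W} and~\cite[\S6]{M}. By Sard's theorem, these Hessians are nonsingular for almost every $y$. The pairs $(z,\nu)$ with $z\in\partial\X$ and zero inward derivative form a submanifold of codimension one, so their image is a null set. This proves the first claim.

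Let $J$ be the Jacobian multiplied by the indicator of $z\in\mathcal M(\Sigma_T(z)+\nu)$. The area formula gives~\eqref{eq:count}. Both factors of $J$ are determined by the first and second derivatives of $G_y$ at $z$. These involve $\nu$ only through inner products with vectors of $O_z$.
\end{proof}

Almost every $y$ has a unique nearest point in $\Sigma_T(\X)$, because the distance to this set is differentiable almost everywhere. The data in the definition of $N_T^V$ form an open set, and nondegenerate minimizers persist. Hence \emph{if all local minimizers are global for all these data, then $N_T^V\le K_0$.} A bound on the count is thus a weaker hypothesis than the absence of spurious minima.

Fix a reference state $x$. For a perturbation $w$ of the data, put
\[
\ell_w(z)=2\langle w,\Sigma_T(z)-\Sigma_T(x)\rangle_T .
\]
Then $G_{y+w}$ and $G_y-\ell_w$ differ by a constant. Case (a) of the next lemma is Kuiper's argument. Case (b) is a version that creates a minimizer above the optimal level.

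\begin{lemma}\ttl{Adding a minimizer}\label{lem:add}
Suppose that $N(y)\ge k$. There is a subspace $W$ of codimension at most $kd_n$ with the following property. Let $w\in W$ and $p\in\X$ satisfy one of the conditions:
\begin{enumerate}
\item[(a)] $\ell_w(p)>G_y(p)$;
\item[(b)] for some $a\in\R$ and $\epsilon\ge0$, we have $|\ell_w|\le\epsilon$ on $\{G_y\le a\}$, while $\ell_w(p)>\epsilon$ and $G_y(p)-\ell_w(p)<a-\epsilon$.
\end{enumerate}
Then there are data $y'$ arbitrarily close to $y+w$ with $N(y')\ge k+1$.
\end{lemma}
\begin{proof}
Choose distinct $z_1,\dots,z_k\in\mathcal M(y)$. Let $W$ consist of those $w$ for which the $2$-jet of $\ell_w$ vanishes at every $z_i$. For $w\in W$, each $z_i$ is a nondegenerate local minimizer of $F=G_y-\ell_w$, and $F(z_i)=G_y(z_i)$.

Condition (a) implies (b) with $\epsilon=0$ and $a<0$ close to zero, so assume (b). The compact set $C=\{G_y\ge a\}$ contains $p$. Choose $b$ with $F(p)<b<a-\epsilon$. The compact set $C'=C\cap\{F\le b\}$ contains no $z_i$ and does not meet $\{G_y=a\}$.

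For $y'$ close to $y+w$, the minimum of $G_{y'}$ over $C$ is attained in $C'$. It is therefore attained at a local minimizer on $\X$, distinct from the continuations of the $z_i$. By Lemma~\ref{lem:count}, we can choose $y'$ so that this minimizer is nondegenerate.
\end{proof}

\section{Rigidity under arbitrary data}\label{sec:all}

When the data are unrestricted, case (a) is enough.

\begin{theorem}\ttl{Linear immersion or linear growth}\label{thm:linear}
Under Assumption~\ref{ass:obs}, if the system is not immersed in a linear system, then $N_T^{\max}\ge(T+1)/d_n$ for all $T\ge T_0$. If it is so immersed and $\X,f,h$ are real analytic, then $\sup_TN_T^{\max}<\infty$.
\end{theorem}
\begin{proof}
Let $\mathcal F_j$ be the span of the constants and the components of $h,\dots,h\circ f^j$. Let $\mathcal F_{-1}$ be the space of constants. If $\mathcal F_{j-1}=\mathcal F_j$ for some $j\ge0$, this space is invariant under composition with $f$, and a basis of it gives a linear immersion. Otherwise, $\dim\mathcal F_T\ge T+2$.

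We may assume that $k=N_T^{\max}$ is finite, and we choose $y$ attaining it. By Lemma~\ref{lem:add}(a), $\ell_w\le G_y$ for every $w\in W$. Scaling $w$ shows that $\ell_w\equiv0$ for $w\in W$. The functions $\ell_w$, with $w$ arbitrary, form a complement of the constants in $\mathcal F_T$. Hence $\dim\mathcal F_T-1\le kd_n$, which proves the first claim.

For the second claim, $\mathcal F=\bigcup_j\mathcal F_j$ is finite-dimensional. Every cost, at every horizon, lies in the span of products of two elements of $\mathcal F$. After scaling, the nonzero costs thus belong to one analytic family parametrized by a sphere. Their sets of nondegenerate minimizers are discrete fibers of a globally subanalytic set. Such fibers have uniformly bounded cardinality~\cite{DM}.
\end{proof}

\section{Rigidity under low-power noise}\label{sec:small}

The data in Theorem~\ref{thm:linear} can be far from every trajectory. We now restrict them, and work under the following assumption until the end of Section~\ref{sec:qp}.

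\begin{assumption}\ttl{Bounded count}\label{ass:count}
There are $V>0$, an integer $K\ge1$ and an infinite set $\mathcal T$ of horizons such that $N_T^V\le K$ for all $T\in\mathcal T$.
\end{assumption}

We first show that the set of output sequences stays compact as the horizon grows. We then show that the directions in which it leaves a typical trajectory are also compact. The first property yields a rotation on a compact group, and the second makes that group a Lie group.

\subsection{Compactness of the set of trajectories}

Fix a nonprincipal ultrafilter $\U$ on $\mathcal T$. A property holds for \emph{most} $T$ if it holds on a set in $\U$. Let $\bX$ be the set of all sequences $\bz=(z^T)_{T\in\mathcal T}$ in $\X$, with the pseudometric
\[
d(\bz,\bz')=\lim_{\U}d_T(z^T,z'^T),\qquad d_T(z,z')=\|\Sigma_T(z)-\Sigma_T(z')\|_T .
\]
Call an open ball $B(\bx,R)\subset\bX$ \emph{crowded} if it contains infinitely many points at mutual distances greater than $0.9R$.

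\begin{lemma}\ttl{Crowding at smaller scales}\label{lem:far}
If $B(\bx,R)$ is not totally bounded, then there are crowded balls of arbitrarily small radius with center in $B(\bx,1.05R)$.
\end{lemma}
\begin{proof}
For $0<\eta\le\min(V,\Delta)$, let
\[
\kappa(\eta)=\lim_\U\max\{N(\Sigma_T(x^T)+v):\|v\|_\infty<\eta\}.
\]
This function is nondecreasing with values in $\{0,\dots,K\}$. It is therefore equal to a constant $k$ on some interval $(0,\eta_0]$. Put $\lambda=\eta_0/(2\Delta)$.

Let $A_a=\{\bz:d(\bz,\bx)^2\le a\}$. Let $a_*\in[0,R^2]$ be the infimum of those $a$ for which $A_a$ is not totally bounded. We claim that, for every $\delta>0$,
\begin{equation}\label{eq:far}
A_{a_*+\delta}\text{ contains an infinite $\alpha$-separated set}\quad\Longrightarrow\quad\lambda\alpha^2\le6\delta .
\end{equation}

Suppose instead that $\lambda\alpha^2>6\delta$. Take $\eta<\eta_0/4$ so small that each term $O(\eta)$ below is less than $\delta$ in absolute value. The implied constants depend only on $\Delta$. The set $A_{a_*-\delta}$, which may be empty, has a finite $\eta$-net $\mathbf q_1,\dots,\mathbf q_L$. Take $M>(1+2\Delta/\eta)^{Kd_n+L}$ points $\mathbf p_i$ of the separated set. Dropping the superscript $T$, the following hold for most $T$:
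\begin{itemize}
\item $d_T(p_i,p_j)^2\ge\alpha^2-O(\eta)$ for $i\ne j$, and $d_T(p_i,x)^2\le a_*+\delta+O(\eta)$;
\item every $z\in\X$ with $d_T(z,x)^2\le a_*-\delta$ is within $2\eta$ of some $q_l$;
\item the maximum of $N(\Sigma_T(x)+v)$ over $\|v\|_\infty<\eta_0$ is $k$, and it is attained with $\|v\|_\infty<\eta$.
\end{itemize}
If the second property failed for most $T$, the counterexamples would define a point of $A_{a_*-\delta}$ missed by the net.

Fix such $T$ and $v$, and put $y=\Sigma_T(x)+v$. Then $G_y=d_T(\cdot,x)^2+O(\eta)$. Let $W$ be given by Lemma~\ref{lem:add}, and impose on it the $L$ further conditions $\ell_w(q_l)=0$. Apply Lemma~\ref{lem:pigeon} to the vectors $\lambda(\Sigma_T(p_i)-\Sigma_T(x))$. We obtain $w$ in this smaller subspace, and $i\ne j$, with
\[
\|w-\lambda(\Sigma_T(p_i)-\Sigma_T(p_j))\|_\infty\le\eta .
\]
In particular, $\|v\pm w\|_\infty<\eta_0$.

Put $a=a_*-2\delta$. Every point of $\{G_y\le a\}$ is within $2\eta$ of some $q_l$, so $|\ell_w|\le\delta$ on that set. Also, $\ell_w(p_i)-\ell_w(p_j)\ge2\lambda\alpha^2-O(\eta)$. After changing the sign of $w$ if necessary, one point $p\in\{p_i,p_j\}$ satisfies
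\[
\ell_w(p)\ge\lambda\alpha^2-\delta>5\delta,\qquad G_y(p)\le a_*+2\delta=a+4\delta .
\]
Lemma~\ref{lem:add}(b), with $\epsilon=\delta$, now gives $k+1$ minimizers for some noise of amplitude less than $\eta_0$. This contradicts the choice of $k$ and proves~\eqref{eq:far}.

Let $\alpha_\delta$ be the supremum of those $\alpha$ for which $A_{a_*+\delta}$ has an infinite $\alpha$-separated subset. It is positive by the definition of $a_*$, and it tends to zero with $\delta$ by~\eqref{eq:far}. Finitely many balls of radius $1.05\alpha_\delta$, centered in $A_{a_*+\delta}$, cover that set. One of them contains an infinite $0.95\alpha_\delta$-separated set, so it is crowded. For small $\delta$, its center lies in $B(\bx,1.05R)$.
\end{proof}

\begin{lemma}\ttl{Compactness of trajectories}\label{lem:compact}
The space $\bX$ is totally bounded.
\end{lemma}
\begin{proof}
Suppose not. Repeated use of Lemma~\ref{lem:far} gives crowded balls $B(\bx_s,R_s)$, $s=1,\dots,K+1$, with
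\[
26R_1\le\min(V,\Delta),\qquad R_{s+1}\le10^{-4}R_s,\qquad d(\bx_{s+1},\bx_s)<1.05R_s .
\]
Every point of the $s$-th ball is at distance less than $2.1R_s$ from $\bx_{K+1}$. Put $\eta=R_{K+1}^2/(100\Delta)$ and take $M>(1+12\Delta/\eta)^{Kd_n}$. There are then a horizon $T\in\mathcal T$ and a state $x$ such that, for each $s$, some $M$ states $p_1,\dots,p_M$ satisfy
\begin{equation}\label{eq:cluster}
d_T(p_i,x)<2.1R_s,\qquad d_T(p_i,p_j)>0.9R_s\quad(i\ne j).
\end{equation}

We start from $v=0$ and add one minimizer at each scale, in the order $s=K+1,\dots,1$. Write $R=R_s$. Suppose that $y=\Sigma_T(x)+v$ satisfies
\[
\|v\|_\infty<8\Delta,\qquad\|v\|_T\le R/100,\qquad N(y)\ge k:=K+1-s .
\]
Let $I$ be the set of times $t$ with $|v_t|>\Delta$. It occupies a fraction at most $\|v\|_T^2/\Delta^2$ of the window. Let $u_i$ equal $\Sigma_T(p_i)-\Sigma_T(x)$ outside $I$ and zero on $I$.

Take $W$ from Lemma~\ref{lem:add}, and apply Lemma~\ref{lem:pigeon} in the space of sequences that vanish on $I$. We obtain $i\ne j$ and $w\in W$, vanishing on $I$, with $\|w-6(u_i-u_j)\|_\infty\le\eta$. By~\eqref{eq:cluster},
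\[
\ell_w(p_i)-\ell_w(p_j)\ge12\,(0.81R^2-\|v\|_T^2)-2\eta\Delta>9.6R^2 .
\]
After changing the sign of $w$ if necessary, one point $p\in\{p_i,p_j\}$ satisfies
\[
\ell_w(p)>4.8R^2>(2.11R)^2\ge G_y(p).
\]
The noise $v+w$ is unchanged on $I$ and has amplitude at most $7\Delta+\eta$ elsewhere. Hence $\|v+w\|_\infty<8\Delta$. Moreover,
\[
\|v+w\|_T\le R/100+25.2R+\eta<26R .
\]
Lemma~\ref{lem:add}(a) gives a noise that obeys these two strict bounds and has at least $k+1$ minimizers. Since $26R_s\le R_{s-1}/100$, the construction continues. After the step $s=1$ we have $N_T^V\ge K+1$, a contradiction.
\end{proof}

\subsection{Compactness of directions}

Fix an ergodic invariant probability measure $\mu$ and a generic state $x$. Thus the time averages of every continuous function along $x_t=f^t(x)$ converge to its integral. Let $\mathcal D$ be the closure in $L^2(\mu;\R^m)$ of $\{h\circ f^j-h:j\ge0\}$. Every $u\in\mathcal D$ satisfies $|u|\le\Delta$ almost everywhere. Put $e=Kd_n$.

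\begin{lemma}\ttl{Test functions}\label{lem:test}
There is $V_0>0$ with the following property. Let $\psi_0,\dots,\psi_e\in L^\infty(\mu;\R^m)$, and suppose that $\Psi=\sum_i|\psi_i|$ satisfies $\Psi\le6\Delta$ and $\|\Psi\|_2<V_0$. Then some combination $\psi=\sum_ic_i\psi_i$ with $\max_i|c_i|=1$ satisfies
\begin{equation}\label{eq:test}
2\Big|\int\psi\cdot u\,d\mu\Big|\le\|u\|_2^2\qquad\text{for all }u\in\mathcal D .
\end{equation}
\end{lemma}
\begin{proof}
For $0<\rho\le V$, consider
\[
\lim_\U\max\{N(\Sigma_T(x)+v):\|v\|_\infty<8\Delta,\ \|v\|_T<\rho\}.
\]
As before, this equals a constant $k$ on some interval $(0,2V_0]$.

First let the $\psi_i$ be continuous, with $\Psi\le6\Delta$ everywhere. Fix $\rho<V_0$. For most $T$, the maximum over $\|v\|_T<2V_0$ equals $k$ and is attained by some $v$ with $\|v\|_T<\rho$. Put $y=\Sigma_T(x)+v$, and let $I$ be the set of times with $|v_t|>\Delta$.

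Consider the $e+1$ sequences $(\psi_i(x_t)1_{t\notin I})_{t\le T}$. Some combination $w$ of them, with $\max_i|c_i|=1$, lies in the subspace $W$ of Lemma~\ref{lem:add}. We have $\|v\pm w\|_\infty<8\Delta$. Since $x$ is generic, we also have $\|v\pm w\|_T<2V_0$ for large $T$. The maximality of $k$ and Lemma~\ref{lem:add}(a) therefore give $|\ell_w(p)|\le G_y(p)$ for all $p\in\X$.

Take $p=f^j(x)$ and $u=h\circ f^j-h$, so that $\Sigma_T(p)-\Sigma_T(x)=(u(x_t))_{t\le T}$. The coefficients $c_i$ depend on $T$ and $\rho$ but not on $j$. Passing to the limit along $\U$, in the coefficients as well, we obtain
\[
2\Big|\int\psi\cdot u\,d\mu\Big|\le(\|u\|_2+\rho)^2+12\rho^2 .
\]
The last term accounts for the times in $I$. Now let $\rho\to0$ along a sequence on which the coefficients converge. This gives~\eqref{eq:test} for all $j$, and hence on $\mathcal D$.

In general, approximate $(\psi_0,\dots,\psi_e)$ in $L^2$ by continuous maps, and project their values onto the convex set defined by $\Psi\le6\Delta$. The claim follows by passing to a limit of the coefficients once more.
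\end{proof}

\begin{lemma}\ttl{Compactness of directions}\label{lem:dir}
Let $u_j\in\mathcal D\setminus\{0\}$ tend to zero in $L^2$. Then $w_j=u_j/\|u_j\|_1$ has a subsequence that converges in $L^1$.
\end{lemma}
\begin{proof}
Put $\epsilon_j=\|u_j\|_2^2/\|u_j\|_1=\int|u_j||w_j|\,d\mu$. For $u=u_j$, inequality~\eqref{eq:test} reads $2|\int\psi\cdot w_j\,d\mu|\le\epsilon_j$.

We first exclude concentration. Pass to a subsequence as in (F2), along which $\int_{A_j}|w_j|\,d\mu$ tends to some $s\ge0$. The functions $u_j$ are bounded by $\Delta$ and tend to zero in measure. Uniform integrability of $w_j1_{A_j^c}$ then gives $\epsilon_j\le\Delta s+o(1)$.

For large $j$ and $0\le i\le e$, let $\psi_i=6\Delta\,1_{A_{j+i}}w_{j+i}/|w_{j+i}|$, with $0/0=0$. The supports are disjoint and their total measure tends to zero, so Lemma~\ref{lem:test} applies. Test $\psi$ against $w_{j+i}$, for an index $i$ with $|c_i|=1$. The other supports contribute $o(1)$, again by uniform integrability. In the limit, $12\Delta s\le\Delta s$. Hence $s=0$ and $\epsilon_j\to0$.

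Now suppose that this subsequence is not precompact in $L^1$. Since it is bounded, there are $\delta>0$ and a further subsequence in which each term is at distance at least $\delta$ from the span of its predecessors. Estimating coefficients from the last to the first gives
\[
\max_i|a_i|\le C\Big\|\sum_{i=0}^ea_iw_{j+i}\Big\|_1
\]
for all real $a_i$, with $C$ depending only on $\delta$ and $e$. By the Hahn--Banach theorem, there are functions $\psi_i'$ bounded by $C$ such that $\int\psi_i'\cdot w_{j+l}\,d\mu$ is $1$ for $i=l$ and $0$ otherwise, for $0\le i,l\le e$.

Lemma~\ref{lem:test} applies to $\psi_i=\tau\psi_i'$, for a small $\tau>0$ independent of $j$. It gives $2\tau\le\max_i\epsilon_{j+i}$, which is false for large $j$.
\end{proof}

\subsection{Quasi-periodicity}\label{sec:qp}

We can now prove the main result.

\begin{theorem}\ttl{A bounded count forces quasi-periodicity}\label{thm:main}
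Under Assumptions~\ref{ass:obs} and~\ref{ass:count}, the following hold.
\begin{enumerate}
\item[(i)] Under every ergodic invariant probability measure $\mu$, the output is quasi-periodic with $r\le n$ frequencies. If $\Sigma_{T_0}$ is injective, then $\theta$ is a measure-theoretic isomorphism between $(f,\mu)$ and the rotation by $\omega$.
\item[(ii)] For each $\delta>0$, there are only finitely many $\zeta\in\mathbb C$ with $|\zeta|=1$ such that, for some $x\in\X$, the limit of $\frac1{T+1}\sum_{k=0}^T\zeta^{-k}h(f^k(x))$ exists and has norm at least $\delta$.
\end{enumerate}
Equivalently, if a system satisfying Assumption~\ref{ass:obs} violates (i) or (ii), then $N_T^V\to\infty$ for every $V>0$.
\end{theorem}
\begin{proof}
Let $x$ be generic for $\mu$, and regard the states $f^j(x)$ as constant sequences in $\bX$. Then $d(f^i(x),f^j(x))=\|h\circ f^i-h\circ f^j\|_2$. By Lemma~\ref{lem:compact}, fact (F1) applies and yields $\Grp,\omega,\theta,H$.

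For $g\in\Grp$, let $u_g=H(\cdot+g)-H$. After dividing $\Grp$ by the closed subgroup $\{g:u_g=0\}$, we may assume that $u_g\ne0$ for $g\ne0$. The positive multiples of $\omega$ are dense, so $u_g\circ\theta\in\mathcal D$. Lemma~\ref{lem:dir} therefore applies to the functions $u_g$.

\emph{The group.} Let $\chi_1,\chi_2,\dots$ list the characters of $\Grp$, with repetitions if $\Grp$ is finite. We claim that, for some integer $L$,
\begin{equation}\label{eq:lie}
\|u_g\|_1\le L\max_{i\le L}|\chi_i(g)-1|\qquad\text{for all }g\in\Grp .
\end{equation}
Otherwise, for each $L$ choose $g_L$ violating this inequality. Since $\|u_g\|_1\le\Delta$, we have $\chi_i(g_L)\to1$ for every $i$. Thus $g_L\to0$, and $u_{g_L}\to0$ in $L^2$. Now $\widehat{u_g}(\chi)=(\chi(g)-1)\widehat H(\chi)$, so every Fourier coefficient of $u_{g_L}/\|u_{g_L}\|_1$ tends to zero. By Lemma~\ref{lem:dir}, however, a subsequence converges in $L^1$ to a function of norm one. This contradiction proves~\eqref{eq:lie}.

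It follows that $(\chi_1,\dots,\chi_L)$ embeds $\Grp$ as a closed subgroup of a torus. Hence $\Grp$ is the product of some $\mathbb T^r$ and a finite group. The finite group is cyclic, because the multiples of $\omega$ are dense.

\emph{The waveform.} Let $a\in\R^r\setminus\{0\}$. By~\eqref{eq:lie}, $\|u_{ta}\|_1/t$ is bounded as $t\downarrow0$. Lemma~\ref{lem:dir} then shows that $u_{ta}/t$ converges in $L^1$ along a sequence $t\downarrow0$. The limit is the distributional derivative $\partial_aH$, so $H\in W^{1,1}$. Moreover $\partial_aH\ne0$, since otherwise $u_{ta}=0$ for all $t$.

\emph{The number of frequencies.} Let $r\ge1$, and put $Q=DH^{\top}DH/(1+|DH|^2)$. By the previous step, the integral of $Q$ is positive definite. By the ergodic theorem, there is a $T$ for which $\sum_{k\le T}Q(g+k\omega)$ is positive definite on a set of $g$ of positive measure. On that set, the weak derivative of
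\[
\mathbf H(g)=(H(g),H(g+\omega),\dots,H(g+T\omega))
\]
has rank $r$. Since $\mathbf H\circ\theta=\Sigma_T$ almost everywhere, $\mathbf H$ takes values in $\Sigma_T(\X)$ almost everywhere. By (F3) and the area formula, $\Sigma_T(\X)$ has positive $r$-dimensional Hausdorff measure. It is a smooth image of an $n$-manifold, so $r\le n$.

If $\Sigma_{T_0}$ is injective, then almost every $x$ is a measurable function of $\theta(x)$. This completes the proof of (i).

For (ii), let $c_\zeta(\bz)=\lim_\U\frac1{T+1}\sum_{k\le T}\zeta^{-k}h(f^k(z^T))$. Each $c_\zeta$ is $1$-Lipschitz on $\bX$. Distinct exponentials are orthonormal in the limit, so Bessel's inequality gives $\sum_\zeta|c_\zeta(\bz)|^2\le\max|h|^2$. Take a finite $\delta/2$-net of $\bX$. Each $\zeta$ in (ii) satisfies $|c_\zeta|\ge\delta/2$ at some point of the net, and each point admits only finitely many such $\zeta$.
\end{proof}

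\subsection{A converse for isometries}

The next result shows that every rotation allowed by Theorem~\ref{thm:main} occurs. It also shows that the topology of a closed connected state space is no obstacle to a unique local minimum.

\begin{theorem}\ttl{Sensors without spurious minima}\label{thm:converse}
Let $\X$ be compact, connected and without boundary, and let $f$ be an isometry of a smooth Riemannian metric. There are a smooth embedding $h:\X\to\R^m$, for some $m$, and $V>0$ such that $G_y$ has exactly one local minimizer whenever $y=\Sigma_T(x)+v$ with $T\ge0$, $x\in\X$ and $\|v\|_T<V$.
\end{theorem}
\begin{proof}
The isometry group is a compact Lie group. By the equivariant embedding theorem~\cite{Mo}, we may assume that $\X\subset\R^p$ and that $f$ is the restriction of an orthogonal map. Use the induced metric. Write $\operatorname{Lap}$ for its Laplacian, $r$ for the geodesic distance from $x$ to $z$, and $\partial_r$ for the radial derivative in $z$.

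Let $g(x,z)$ be the Green function of $1-\operatorname{Lap}$. It is positive, symmetric and invariant under $f$. Off the diagonal it is smooth and satisfies $\operatorname{Lap}_zg=g$. Near the diagonal, $\partial_rg$ is asymptotic to a negative multiple of $r^{1-n}$. Choose $r_0$ below the injectivity radius so that $\partial_rg<0$ and $\partial_r|x-z|>0$ for $0<r\le r_0$.

Let $\beta\ge0$ be a nonzero, smooth, radially nonincreasing bump function on $\R^p$, and put $\kappa(x,z)=(\beta*\beta)(x-z)$. Take the support of $\beta$ so small that $\kappa=0$ for $r\ge r_0/2$. Then $\kappa$ is a positive semidefinite kernel with $\partial_r\kappa\le0$. Its Hessian in $z$ is negative definite for $r\le r_1$, for some $r_1<r_0$ below the convexity radius.

Using a monotone cutoff in $r$, interpolate between $g$ and a large constant. This gives a smooth, symmetric, invariant kernel $g_0$ that is constant for $r\le r_1/4$, equals $g$ for $r\ge r_1/2$, and satisfies $\partial_rg_0\le0$ for $r\le r_0$.

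For $A\ge1$, let $F_A=-A\kappa-g_0$. There is $c>0$, independent of $A$ and $x$, such that
\[
\operatorname{Hess}_zF_A\succeq cI\ \ (r\le r_1/4),\qquad
\partial_rF_A\ge c\ \ (r_1/4\le r\le r_0),\qquad
\operatorname{Lap}_zF_A\le-c\ \ (r\ge r_0).
\]
The last two inequalities exclude local minimizers, and the first allows at most one. Hence there is $\tau>0$, independent of $A$ and $x$, such that any function within $\tau$ of $F_A(x,\cdot)$ in $C^2$, modulo constants, has exactly one local minimizer.

The functions $\kappa(\cdot,x)$ span a dense subspace of $C^\infty(\X)$. Indeed, a distribution $\nu$ on $\X$ that annihilates them satisfies $\|\beta*\nu\|_{L^2(\R^p)}=0$. Since $\widehat\beta$ and $\widehat\nu$ are entire, this forces $\nu=0$. We can therefore approximate $g_0$ in $C^2$ by a finite symmetric sum
\[
g_1(x,z)=\sum_{i,j}a_{ij}\kappa(x,p_i)\kappa(z,p_j).
\]
This sum represents a bounded operator on the reproducing kernel space of $\kappa$. Thus $A\kappa+g_1$ is positive semidefinite for large $A$. Truncating its expansion in Laplace eigenfunctions approximates it in $C^2$ by a kernel of the form $h(x)\cdot h(z)$.

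Both $\kappa$ and $g_0$ are constant on the diagonal. So, if the two approximations are close enough, $\frac12|h(z)-h(x)|^2$ is within $\tau/2$ of $F_A(x,z)$ in $C^2$ as a function of $z$, modulo constants. In particular, $z=x$ is its only zero and is nondegenerate, so $h$ is an embedding.

Averaging along trajectories preserves this bound, because $F_A$ is invariant and isometries preserve $C^2$ norms. Modulo constants, the noise changes $\frac12G_y$ by a function of $C^2$ norm at most $\|h\|_{C^2}\|v\|_T$. It suffices to take $V=\tau/(2\|h\|_{C^2})$.
\end{proof}

Every rotation in Theorem~\ref{thm:main} is the restriction of a translation of $\mathbb T^{r+1}$ to an orbit closure, so it occurs with $K=1$. Ergodic translations of $\mathbb T^n$ show that the bound $r\le n$ is attained.

\section{Accuracy}\label{sec:acc}

We now bound the estimation error in terms of the count. Assumption~\ref{ass:count} is not needed here. To allow for process disturbances, we let the mean $y^0$ of the data be arbitrary. Let $x$ minimize $|\Sigma_T(x)-y^0|$, and let $b$ be the minimum. For the system~\eqref{eq:sys}, we take $x$ to be the true state, and then $b=0$.

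\begin{theorem}\ttl{Few local minima imply accuracy}\label{thm:accuracy}
Under Assumption~\ref{ass:obs}, let $y=y^0+v$, where $v$ has independent centered Gaussian components of variance $\sigma^2>0$. For $\lambda>1$, put $\bar N=\mathbb E\,N(y^0+\lambda v)$. Let $\hat x$ be any measurable choice of a local minimizer with $G_y(\hat x)\le G_y(x)$, for instance a global minimizer. Then $\mathcal E=|\Sigma_T(\hat x)-y^0|-b$ satisfies
\begin{equation}\label{eq:acc}
\mathbb E\exp\Big(\frac{(1-\lambda^{-2})\,\mathcal E^2}{8\sigma^2}\Big)\le\lambda^{d_n}\bar N .
\end{equation}
In particular, for $y^0=\Sigma_T(x)$ and $\lambda=\sqrt2$,
\begin{equation}\label{eq:mse}
\mathbb E\sum_{k=0}^T|h(f^k(\hat x))-h(f^k(x))|^2\le\sigma^2\big(16\log\bar N+3(n+1)(n+2)\big).
\end{equation}
\end{theorem}
\begin{proof}
Let $E_z$ be the span of $O_z$ and $\Sigma_T(z)-\Sigma_T(x)$, so that $\dim E_z\le d_n$. Let $P_z$ be the orthogonal projection onto $E_z$. Put $a=|\Sigma_T(\hat x)-y^0|\ge b$. The inequality $G_y(\hat x)\le G_y(x)$ gives
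\[
a^2-b^2\le2\,v\cdot(\Sigma_T(\hat x)-\Sigma_T(x))\le2|P_{\hat x}v|\,(a+b).
\]
Hence $0\le\mathcal E\le2|P_{\hat x}v|$.

Write $\gamma_s^E$ for the centered Gaussian density of variance $s^2$ on a subspace $E$, and $\gamma_s$ for that on the whole space. With $\beta=(1-\lambda^{-2})/(2\sigma^2)$, we have
\[
\gamma_\sigma(v)\,e^{\beta|P_zv|^2}=\lambda^{\dim E_z}\,\gamma_{\lambda\sigma}^{E_z}(P_zv)\,\gamma_\sigma^{E_z^\perp}(v-P_zv).
\]
Use this function as $F(z,y)$ in~\eqref{eq:count}, with $v=y-y^0$. The space $E_z^\perp$ is contained in $\mathcal N_z$, and both $J$ and $P_zv$ are constant along it. Integration over $E_z^\perp$ therefore replaces the last factor by $1$, whatever its variance. So we may change that variance to $\lambda^2\sigma^2$ without changing the integral. Applying~\eqref{eq:count} again, we obtain
\[
\mathbb E\sum_{z\in\mathcal M(y)}e^{\beta|P_zv|^2}\le\lambda^{d_n}\int N(y^0+v)\,\gamma_{\lambda\sigma}(v)\,dv=\lambda^{d_n}\bar N .
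\]
By Lemma~\ref{lem:count}, $\hat x\in\mathcal M(y)$ almost surely, and~\eqref{eq:acc} follows. For $\lambda=\sqrt2$, Jensen's inequality gives $\mathbb E\,\mathcal E^2\le\sigma^2(16\log\bar N+8d_n\log2)$, which implies~\eqref{eq:mse}.
\end{proof}

Suppose that $\Sigma_{T_0}$ is injective, and hence bi-Lipschitz. The sum of the squared state errors over the window is then at most a constant times the sum in~\eqref{eq:mse}, with a constant independent of $T$. The mean squared state error per sample is thus $O(\sigma^2/T)$ when $\bar N$ is bounded. It tends to zero whenever $\bar N$ grows subexponentially.

\section{Examples}\label{sec:ex}

\begin{example}\ttl{Many minima without chaos}\rm\
Let $h$ be any embedding, so that the full state is measured. Each of the following systems has zero topological entropy. By Theorem~\ref{thm:main}, each has $N_T^V\to\infty$ for every $V>0$.
\begin{itemize}
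\item The sampled frictionless pendulum, on an energy disc inside the separatrix. Its frequency varies with the energy, so uncountably many $\zeta$ have a nonzero coefficient. This violates (ii).
\item The logistic map at the Feigenbaum parameter. It has an ergodic measure isomorphic to the dyadic odometer, whose group of eigenvalues is not finitely generated. This violates (i).
\item The time-one map of the horocycle flow of a compact hyperbolic surface. It is mixing, which violates (i).
\end{itemize}
\end{example}

\begin{example}\ttl{Low-power noise versus arbitrary data}\rm\
Let $f$ be an irrational rotation of the circle, and let $h(z)=(\cos z,\sin z,\epsilon/(2-\cos z))$. For small $\epsilon>0$ and $V>0$, every cost in the definition of $N_T^V$ is $C^2$-close to $2-2\cos(z-x)$. Thus $N_T^V=1$ for all $T$.

The third output has infinitely many nonzero Fourier coefficients, so there is no linear immersion. For arbitrary data, $G_y$ is a rational function of $e^{iz}$ of degree $O(T)$. Hence $(T+1)/3\le N_T^{\max}=O(T)$, and the order of growth in Theorem~\ref{thm:linear} is optimal.
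\end{example}

\begin{example}\ttl{The logarithm is needed}\rm\
Let $\X=\{1,\dots,K\}\times[0,1]$, $f=\mathrm{id}$ and $T=0$. Let $h(j,t)=(a_j,t)$, where $a_1=0$ and $a_2,\dots,a_K$ are orthogonal vectors of length $\sigma\sqrt{\log K}$. Then $N\le K$. If the true state has $j=1$, the global minimizer has $j\ne1$ with probability tending to one as $K\to\infty$. Its squared error is then at least $\sigma^2\log K$.
\end{example}

\section{Conclusions}\label{sec:concl}

For smooth systems on compact manifolds that satisfy the rank condition, the number of local minima of the least-squares cost constrains both the estimate and the dynamics. Its expectation at an inflated noise level bounds the error under Gaussian noise. A horizon-independent bound, under low-power noise with bounded outliers, forces a quasi-periodic output under every ergodic measure. For any other motion, an analysis of MHE that covers such noise and long horizons must allow for spurious minima.

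Several questions remain open. We do not know whether Theorem~\ref{thm:main} holds without outliers, and its proof gives no rate of growth for $N_T^V$. There is a gap between its measure-theoretic conclusion and the smooth isometries of Theorem~\ref{thm:converse}. We also do not know whether the term of order $n^2$ in~\eqref{eq:mse} can be reduced to the order $n$ of linear models.

\begin{thebibliography}{99}\small
\bibitem{AK} F.~Albiac and N.~J. Kalton. \emph{Topics in Banach Space Theory}. Springer, 2006.
\bibitem{AG} A.~Alessandri and M.~Gaggero. Fast moving horizon state estimation for discrete-time systems using single and multi iteration descent methods. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{B} T.~F. Banchoff. The spherical two-piece property and tight surfaces in spheres. \emph{J. Differential Geom.}, 4, 1970.
\bibitem{Cox} G.~Cox. (Non)uniqueness of critical points in variational data assimilation. arXiv:1310.0707.
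\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\bibitem{EFHN} T.~Eisner, B.~Farkas, M.~Haase, and R.~Nagel. \emph{Operator Theoretic Aspects of Ergodic Theory}. Springer, 2015.
\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{F} S.~Ferenczi. Measure-theoretic complexity of ergodic systems. \emph{Israel J. Math.}, 100, 1997.
\bibitem{FK} M.~Fliess and I.~Kupka. A finiteness criterion for nonlinear input-output differential systems. \emph{SIAM J. Control Optim.}, 21, 1983.
\bibitem{FT} B.~L. Francis and M.~K. Transtrum. Unwinding the model manifold: choosing similarity measures to remove local minima in sloppy dynamical systems. arXiv:1805.12052.
\bibitem{H} H.~Hotelling. Tubes and spheres in $n$-spaces, and a class of statistical problems. \emph{Amer. J. Math.}, 61, 1939.
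\bibitem{HLTXY} W.~Huang, J.~Li, J.-P. Thouvenot, L.~Xu, and X.~Ye. Bounded complexity, mean equicontinuity and discrete spectrum. \emph{Ergodic Theory Dynam. Systems}, 41, 2021.
\bibitem{KM} V.~Krishnan and S.~Mart\'inez. A probabilistic framework for moving-horizon estimation: stability and privacy guarantees. arXiv:1812.09672.
\bibitem{K} N.~H. Kuiper. Minimal total absolute curvature for immersions. \emph{Invent. Math.}, 10, 1970.
\bibitem{MN} K.~McGoff and A.~B. Nobel. Empirical risk minimization and complexity of dynamical models. arXiv:1611.06173.
\bibitem{MGG} R.~N. Miller, M.~Ghil, and F.~Gauthiez. Advanced data assimilation in strongly nonlinear dynamical systems. \emph{J. Atmos. Sci.}, 51, 1994.
\bibitem{M} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{Mo} G.~D. Mostow. Equivariant embeddings in Euclidean space. \emph{Ann. of Math.}, 65, 1957.
\bibitem{PVT} C.~Pires, R.~Vautard, and O.~Talagrand. On extending the limits of variational assimilation in nonlinear chaotic systems. \emph{Tellus A}, 48, 1996.
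\bibitem{R} A.~H. Ribeiro, K.~Tiels, J.~Umenberger, T.~B. Sch\"on, and L.~A. Aguirre. On the smoothness of nonlinear system identification. \emph{Automatica}, 121:109158, 2020.
\bibitem{W} H.~Weyl. On the volume of tubes. \emph{Amer. J. Math.}, 61, 1939.
\end{thebibliography}

\end{document}
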